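# A Counting Proof of the Lower Bound for Primal Feasible Codes in One-Way Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper considers a supplier that prices a shared resource by broadcasting one bit per iteration. Demand must stay within capacity at every price, including the initial one. The utilities are strongly concave with marginal values at most $P$, and the dual function is $L$-smooth. Magnússon, Enyioha, Li, and Fischione showed that $\lceil PL/\epsilon\rceil-2$ bits are needed in the worst case to bring the dual derivative within $\epsilon$ of zero. We give a short counting proof of their theorem: the prices must visit every cell of a fixed partition of $[0,P]$. The proof needs no reduction to monotone codes, no step-size bound, and no limiting argument. It gives the bound $\lceil PL/\epsilon\rceil-1$, which is exact over the problems whose demand at price zero is at least the capacity.

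## I. INTRODUCTION

Shared resources, such as power and data rates, can be allocated by adjusting a price until demand meets supply [1], [2]. In some networks the users react to a price by consuming, and the supplier sees their demand only afterwards. A price that is too low then causes an overload, even if it was meant as a trial. It is natural to ask how much communication is needed to find a good price without ever causing one.

Price updates that preserve feasibility were studied in [3] for a single resource and in [4] for networks with several constraints. The closest work to this paper is that of Magnússon, Enyioha, Li, and Fischione [5], who introduced one-bit *primal feasible* (PF) codes. They proved a lower bound of $\lceil PL/\epsilon\rceil-2$ bits [5, Theorem 2] and gave a code that uses at most $\lceil PL/\epsilon\rceil$ bits [5, Theorem 3]. The later article [6] develops the communication complexity of dual decomposition further. Its full text was not available to us, so we compare our proof with that of [5], the simplest we know.

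### A. Contributions of This Work

We give a simpler proof of the lower bound of [5]. The original proof has four steps:

- (a) It replaces the code by one whose prices never increase.
- (b) It shows that the initial price must be $P$.
- (c) It bounds each step by $(\epsilon+\delta)/L$, using an auxiliary problem built from the current iterate.
- (d) It sums the steps and takes $\delta$ small enough to control the rounding.

We instead split the price range into equal cells, chosen before the code is known, and observe that no cell can be skipped. Counting the cells gives the bound of [5] without steps (a)–(d). Counting the initial price as well gives one more bit (Theorem 1). We also show that the code of [5] meets this bound whenever the demand at price zero is at least the capacity (Theorem 2).

The ramp-shaped dual derivatives, and the idea of comparing two problems that the supplier cannot tell apart, are taken from [5]. A similar obstacle appears in safe Bayesian optimization [7, Appendix C]. Counting grid cells is a classical method for lower bounds on Lipschitz problems; see [8, Section 1.1.3] and, for root finding, [9]. Our contribution is to use that count in place of the step-by-step analysis. The extra bit is a by-product, and it can also be extracted from the last estimate in the proof in [5].

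### B. Notation and Definitions

We write $\mathbb{R}_+=[0,\infty)$ and $[z]^+=\max\{z,0\}$, and $\lceil z\rceil$ is the least integer not below $z$. A function is $L$-smooth if its derivative is $L$-Lipschitz. A differentiable function $f$ is $\mu$-concave on an interval if
$$f(y)\le f(x)+f'(x)(y-x)-\tfrac{\mu}{2}(y-x)^2$$
for all $x,y$ in that interval.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

This section recalls the model of [5]. Subsection II-A describes the allocation problem and its dual, and Subsection II-B describes the communication.

### A. Resource Allocation and Dual Decomposition

Fix the number of users $N$ and constants $\mu,P>0$, and put $L=N/\mu$. A supplier with capacity $C$ wishes to solve

$$
\begin{aligned}
\underset{x_1,\dots,x_N}{\text{maximize}}\quad&\sum_{i=1}^N U_i(x_i),\\
\text{subject to}\quad&\sum_{i=1}^N x_i\le C,\qquad x_i\in[m_i,M_i].
\end{aligned}\tag{1}
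$$

We call Problem (1) *admissible* if it satisfies the three assumptions of [5].

**Assumption 1.** *Each utility $U_i$ is $\mu$-concave on $[m_i,M_i]$.*

**Assumption 2.** *The capacity satisfies $\sum_i m_i\le C\le\sum_i M_i$.*

**Assumption 3.** *For each user, $U_i'(m_i)\le P$.*

At a price $p\ge0$, user $i$ consumes

$$x_i(p)=\underset{x\in[m_i,M_i]}{\operatorname{argmax}}\ \big(U_i(x)-px\big).\tag{2}$$

The dual function is $D(p)=pC+\sum_i\big(U_i(x_i(p))-px_i(p)\big)$. Since the maximizers in (2) are unique, its derivative is given by the standard formula [10, Proposition B.25]

$$D'(p)=C-\sum_{i=1}^N x_i(p).\tag{3}$$

Thus the allocation at price $p$ is feasible exactly when $D'(p)\ge0$. In that case we call the price *feasible*.

**Definition 1.** *The class $\mathcal{D}_{P,L}$ consists of the convex $L$-smooth functions on $\mathbb{R}_+$ that attain their minimum at some point of $[0,P]$.*

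### B. Communication Model: One Bit per Iteration

At iteration $t$ the supplier measures $D'(p(t))$, quantizes it to one of two values, and broadcasts the result.

**Definition 2.** *A code consists of an initial price $p(0)\in[0,P]$ and maps $\theta_t:\mathbb{R}\to\mathcal{R}_t$, $t\ge0$, where each $\mathcal{R}_t\subset\mathbb{R}$ has two elements. Its iterates on a problem with dual function $D$ are*

$$p(t+1)=\big[p(t)-\theta_t(D'(p(t)))\big]^+.\tag{4}$$

Reaching $p(T)$ costs $T$ bits. The goal is a price with $|D'(p(T))|\le\epsilon$.

## III. HOW MANY BITS DOES FEASIBILITY COST?

Subsection III-A defines PF-codes and gives the one family of problems that the proof needs. Subsection III-B proves the lower bound.

### A. Primal Feasible (PF) Codes

**Definition 3** (PF-Codes)**.** *A code is a PF-code if, on every admissible problem, all of its iterates $p(0),p(1),\dots$ are feasible.*

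The definition printed in [5] lists the times $t=1,2,\dots$, but the proof there also uses feasibility at $t=0$, in step (b). Definition 3 makes this explicit. The Appendix shows why it is needed.

**Example 1.** *For $0\le a\le b\le P$, let $R(a,b)$ be Problem (1) with*

$$U_i(x)=bx-\tfrac{\mu}{2}x^2,\qquad [m_i,M_i]=[0,P/\mu],\qquad C=L(b-a).$$

*It is admissible, since $U_i''=-\mu$, $\ 0\le C\le LP=\sum_iM_i$, and $U_i'(0)=b\le P$. Each user consumes $x_i(p)=[b-p]^+/\mu$, so the dual derivative is*

$$D_{a,b}'(p)=L\big(\min\{p,b\}-a\big).\tag{5}$$

*This function is nondecreasing, $L$-Lipschitz, and zero at $a$, so $D_{a,b}\in\mathcal{D}_{P,L}$. A price $p$ is feasible for $R(a,b)$ if and only if $p\ge a$.*

### B. Lower Bound by Counting Cells

**Theorem 1** (Lower Bound)**.** *Let $\epsilon>0$ and*

$$n=\left\lceil\frac{PL}{\epsilon}\right\rceil-1.\tag{6}$$

*There is an admissible problem, with $D\in\mathcal{D}_{P,L}$ and $D'(0)=0$, on which every PF-code needs at least $n$ bits. That is, $|D'(p(T))|\le\epsilon$ implies $T\ge n$.*

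*Proof.* If $n=0$, take $R(0,P)$. Otherwise put $h=P/n$, and note that $Lh>\epsilon$ because $n<PL/\epsilon$. Run a PF-code on $R(0,h)$ and suppose that $|D_{0,h}'(p(T))|\le\epsilon$. Then $p(T)<h$ by (5). It suffices to show that the $T+1$ prices $p(0),\dots,p(T)$ meet each of the $n+1$ disjoint sets

$$[0,h),\quad[h,2h),\quad\dots,\quad[P-h,P),\quad\{P\}.\tag{7}$$

Let $[a,b)$ be one of the intervals, and let $s$ be the first time with $p(s)<b$. We have $s\le T$, since $p(T)<h\le b$. All prices before time $s$ are at least $b$, and at such prices both $D_{0,h}'$ and $D_{a,b}'$ equal $Lh$. By (4), the code therefore produces the same prices $p(0),\dots,p(s)$ on $R(a,b)$. Feasibility for $R(a,b)$ gives $p(s)\ge a$, so $p(s)\in[a,b)$.

Finally, $p(0)\in[0,P]$ must be feasible for $R(P,P)$, so $p(0)=P$. $\square$

Theorem 2 of [5] states that for every $\epsilon>0$ and every PF-code, some $D\in\mathcal{D}_{P,L}$ requires at least $\lceil PL/\epsilon\rceil-2=n-1$ bits. Theorem 1 contains this statement, and the $n$ intervals in (7) already suffice for it.

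**Remark 1.** The proof uses (4) only to say that equal past measurements lead to equal prices. Hence $n$ iterations are needed by any deterministic rule that starts at a fixed price in $[0,P]$, computes nonnegative prices from past measurements, and stays feasible on all admissible problems. Such a rule may have unlimited memory and bandwidth.

## IV. AN OPTIMAL PRIMAL FEASIBLE CODE

This section shows that Theorem 1 cannot be improved. We need one standard fact, whose proof is in the Appendix.

**Lemma 1.** *For every admissible problem, $D'(P)\ge0$, and $0\le D'(q)-D'(p)\le L(q-p)$ whenever $0\le p\le q$.*

The time-invariant code of [5] has parameters $\gamma,\kappa>0$. It starts at $p(0)=P$ and uses at every iteration the quantizer

$$\theta(z)=\begin{cases}\gamma&\text{if }z\ge\kappa,\\0&\text{otherwise.}\end{cases}\tag{8}$$

The analysis below follows [5, Theorems 1 and 3]. It saves one bit by noting that the price only has to reach $\epsilon/L$, rather than $0$.

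**Theorem 2** (Upper Bound)**.** *The code (8) has the following properties.*

*i) If $\kappa\ge\gamma L$, then it is a PF-code.*

*ii) Let $\epsilon>0$, $\gamma=\epsilon/L$, and $\kappa=\epsilon$. On every admissible problem with $D'(0)\le0$, we have $0\le D'(p(t))\le\epsilon$ for all $t\ge n$, with $n$ as in (6).*

*Proof.* i) The initial price is feasible by Lemma 1. The price changes only when $D'(p(t))\ge\kappa$, and it then falls by at most $\gamma$. In that case Lemma 1 gives $D'(p(t+1))\ge\kappa-L\gamma\ge0$.

ii) Part i) gives $D'(p(t))\ge0$. Let $t\ge n$. If $D'(p(s))<\epsilon$ for some $s<t$, then the price is constant from time $s$ on, and the claim follows. Otherwise $p(t)=[P-t\epsilon/L]^+\le\epsilon/L$, because $t+1\ge PL/\epsilon$. Lemma 1 then gives $D'(p(t))\le D'(0)+Lp(t)\le\epsilon$. $\square$

The condition $D'(0)\le0$ says that the demand at price zero is at least the capacity. By Lemma 1, it holds exactly when $D'$ has a zero in $[0,P]$, which is also used in the proof of [5, Theorem 3]. It cannot be omitted. For example, the utilities $U_i(x)=-\mu x^2/2$ on $[0,P/\mu]$ with $C=LP$ form an admissible problem with $D'\equiv LP$.

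The hard problem of Theorem 1 has $D'(0)=0$, so the two theorems together give the following.

**Corollary 1.** *For every $\epsilon>0$, the least number of bits with which a PF-code can guarantee $|D'(p(T))|\le\epsilon$ on all admissible problems with $D'(0)\le0$ is exactly $\lceil PL/\epsilon\rceil-1$.*

## APPENDIX

*Proof of Lemma 1.* By concavity and Assumption 3, $U_i'\le P$ on $[m_i,M_i]$. Hence $x_i(P)=m_i$, and $D'(P)\ge0$ by Assumption 2.

Now let $x=x_i(p)$ and $y=x_i(q)$. Optimality in (2) gives $(U_i'(x)-p)(y-x)\le0$ and $(U_i'(y)-q)(x-y)\le0$. By $\mu$-concavity,

$$
\begin{aligned}
U_i(y)&\le U_i(x)+p(y-x)-\tfrac{\mu}{2}(x-y)^2,\\
U_i(x)&\le U_i(y)+q(x-y)-\tfrac{\mu}{2}(x-y)^2.
\end{aligned}
$$

Adding these gives $\mu(x-y)^2\le(q-p)(x-y)$, so $0\le x-y\le(q-p)/\mu$. Summing over the users and applying (3) completes the proof. ∎

*Why the initial price must be feasible.* Let $PL/\epsilon=6$, so that the bound of [5] is four bits. Start at $p(0)=P/2$. Use the first bit to set $p(1)=P$ if $D'(P/2)<0$, and $p(1)=P/2$ otherwise. Then apply the quantizer (8) with $\gamma=P/6$ and $\kappa=\epsilon$. The price $p(1)$ is feasible, and so are all later prices, as in Theorem 2-i).

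Suppose that $D'(0)\le0$. Then $q=p(1)-P/2$ satisfies $D'(q)\le0$. By time $3$, either the price has stopped with $D'<\epsilon$, or $p(3)=q+P/6$ and $D'(p(3))\le\epsilon$ by Lemma 1. Thus three bits would suffice on all these problems if an overload at $t=0$ were allowed.
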